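\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ShExZero}{\ensuremath{\mathsf{ShEx_0}}}
\newcommand{\NONE}{\mathord{\texttt{0}}}
\newcommand{\ONE}{\mathord{\texttt{1}}}
\newcommand{\MAYBE}{\mathord{\texttt{?}}}
\newcommand{\PLUS}{\mathord{\texttt{+}}}
\newcommand{\MANY}{\mathord{\texttt{*}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\nb}{\mathsf{nb}}
\newcommand{\arity}{\mathsf{arity}}
\newcommand{\minoccur}{\mathsf{minoccur}}
\newcommand{\maxoccur}{\mathsf{maxoccur}}
\newcommand{\select}{\mathsf{select}}
\newcommand{\learner}{\mathsf{learner}}
\newcommand{\bag}[1]{\langle #1\rangle}

\title{A Short Proof that Shape Graphs\\ are Learnable from Typed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

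\begin{document}
\maketitle

\begin{abstract}
  We revisit the theorem of Groz, Lemay, Staworko, and Wieczorek that shape
  graphs, the fragment \ShExZero{} of Shape Expression Schemas, are learnable
  from typed graphs in polynomial time. Their argument relies on a system of
  canonization rules and on a case analysis of maximal arities. We give a short
  self-contained proof that needs neither. Counting the edges that \emph{avoid}
  a type turns the inference of maximal arities into the same problem as the
  inference of minimal arities, and one greedy loop solves both. The inferred
  schema is canonical because it is computed from numbers that depend on the
  goal language alone.
\end{abstract}

\section{Introduction}
\label{sec:intro}
RDF data is often published without a schema, but with types attached to its
nodes. One then wishes to recover the definitions of these types from the data.
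Groz, Lemay, Staworko, and Wieczorek~\cite{GLSW21} study this task for
\emph{shape graphs}, in which a type is defined by a list of atoms, each made of
an edge label, a target type, and an arity. Their main result
\cite[Theorem~6.1]{GLSW21} is a polynomial inference algorithm whose output
always fits the input, and is equivalent to the goal schema once the input is
rich enough.

The difficulty is that a node may have several types. Take for instance the
schema $S_0$:
\begin{align*}
  \mathsf{Empty}&\to\varepsilon, &
  \mathsf{Full}&\to\mathtt{holds}:\mathsf{Empty},\\
  \mathsf{Box}&\to\mathtt{holds}:\mathsf{Empty}\MAYBE, &
  \mathsf{Order}&\to\mathtt{wrap}:\mathsf{Empty},\
  \mathtt{gift}:\mathsf{Box}\MAYBE.
\end{align*}
The set of types, or \emph{typeset}, of a box is
$\{\mathsf{Empty},\mathsf{Box}\}$ or $\{\mathsf{Full},\mathsf{Box}\}$. An order
has zero or one gift of each typeset. The same would be true if
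$\mathtt{gift}:\mathsf{Box}\MAYBE$ were replaced by
$\mathtt{gift}:\mathsf{Empty}\MAYBE,\ \mathtt{gift}:\mathsf{Full}\MAYBE$, which
defines a different language. Counting one typeset at a time is therefore not
enough. The algorithm of~\cite{GLSW21} distinguishes four cases for the maximal
arity of a type. The last, for \emph{obfuscated} types such as $\mathsf{Box}$,
splits further and inspects pairs of typesets. The correctness argument, given
there in outline, compares the output with a normal form defined by three
rewriting rules.

We ask a different question: by how much does the largest number of gifts in an
order drop if gifts of type $s$ are no longer counted? For $s=\mathsf{Empty}$,
$\mathsf{Full}$, $\mathsf{Box}$, the drops are $0,1\!-\!1=0$, and $1$ under
$S_0$, and $1$, $1$, and $2$ under the modified schema. In general, once the
typesets that can occur unboundedly often are set aside, the drop is \emph{the
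  number of atoms whose type is contained in $s$}. Likewise, the least number of
edges to nodes of type $s$ is the number of mandatory atoms whose type is
contained in $s$. Both families of atoms can thus be recovered by the same loop,
smallest types first, and obfuscated types need no special treatment.

Sections~\ref{sec:basics} and~\ref{sec:framework} recall the setting.
Section~\ref{sec:typed} proves the counting formulas, and
Section~\ref{sec:equivalence} gives a sufficient condition for equivalence.
Section~\ref{sec:inference} presents the algorithm and proves the theorem. We
discuss earlier work in Section~\ref{sec:related} and conclude in
Section~\ref{sec:conclusions}. The only outside fact used in the proof of the
theorem is that integral flows can be found in polynomial time.

\section{Basic notions}
\label{sec:basics}

\paragraph{Graphs and shape graphs.}
As in~\cite{GLSW21}, the finite sets $\Sigma$ of labels and $\Gamma$ of types
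are fixed. A \emph{graph} $G$ has a finite set of nodes $N_G$ and a set of edges
$E_G\subseteq N_G\times\Sigma\times N_G$. A \emph{shape graph} $S$ gives every
triple $(t,a,s)\in\Gamma\times\Sigma\times\Gamma$ an arity $\arity_S(t,a,s)$
among the intervals
\[
  \NONE=[0;0],\quad \MAYBE=[0;1],\quad \ONE=[1;1],\quad
  \PLUS=[1;\infty],\quad \MANY=[0;\infty].
\]
The class of shape graphs is \ShExZero. A \emph{context} is a pair
$C=(t,a)\in\Gamma\times\Sigma$, a \emph{fragment} is a map from types to
arities, and $S(C)$ is the fragment $s\mapsto\arity_S(t,a,s)$. In a fragment, a
type is \emph{mandatory} if its arity is $\ONE$ or $\PLUS$, and \emph{unbounded}
if its arity is $\PLUS$ or $\MANY$.

\paragraph{Profiles.}
We write $\bag{X_s\mid s\in A}$ for the bag (multiset) that has one copy of
$X_s$ for each $s\in A$. A \emph{profile} is a finite bag of subsets of
$\Gamma$. It \emph{matches} a fragment $\mu$ if one can pick a type from each of
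its elements so that, for every $s$, the number of times $s$ is picked lies in
$\mu(s)$. A \emph{neighborhood} is a tuple of profiles $w=(w_a)_{a\in\Sigma}$,
and we set
\[
  \delta_S(w)=\{t\in\Gamma\mid
  \text{$w_a$ matches $S(t,a)$ for every $a\in\Sigma$}\}.
\]
This map is monotone: enlarging the elements of the profiles can only enlarge
$\delta_S(w)$.

\paragraph{Typings.}
An assignment $\tau:N_G\to2^\Gamma$ gives each node $n$ a neighborhood
$\nb_\tau(n)$, whose $a$-profile is $\bag{\tau(m)\mid(n,a,m)\in E_G}$. The
assignment is \emph{valid} for $S$ if $\tau(n)\subseteq\delta_S(\nb_\tau(n))$
for all $n$. By monotonicity, the assignments
\begin{equation}
  \label{eq:iteration}
  \tau_0(n)=\Gamma,\qquad \tau_{i+1}(n)=\delta_S(\nb_{\tau_i}(n))
\end{equation}
decrease and contain every valid assignment. Within $|N_G||\Gamma|$ rounds they
reach the greatest valid assignment $\tau$, which satisfies
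$\tau(n)=\delta_S(\nb_\tau(n))$. This is the \emph{typing} of $G$ w.r.t.\ $S$.
It is the recursive definition of~\cite{GLSW21} under the standard greatest
fixed point semantics of ShEx~\cite{SBLHPS15,ABH26}. The least fixed point is
treated at the end of Section~\ref{sec:inference}.

The language $L(S)$ consists of the graphs, equipped with their typing w.r.t.\
$S$, in which every node has a type. A \emph{typed graph} is a member of some
$L(S)$, and $S\equiv S'$ means $L(S)=L(S')$. By~\eqref{eq:iteration}, the types
of a node depend only on the part of the graph reachable from it. In particular,
a disjoint union $G\uplus G'$ is in $L(S)$ iff both $G$ and $G'$ are.

Matching is an integral flow problem: each element of the profile sends one unit
to one of its types, and $s$ passes on an amount in $\mu(s)$. Hence
\eqref{eq:iteration} decides $G\in L(S)$ in time polynomial in
$|G|+|\Sigma|+|\Gamma|$ (cf.~\cite{SBLHPS15}). We call such a bound
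\emph{uniformly polynomial}.

\section{Learning framework}
\label{sec:framework}

\begin{definition}[\cite{GLSW21}]
  \label{def:learnable}
  \ShExZero{} is \emph{learnable in polynomial time from typed graphs} if some
  polynomial-time algorithm $\learner$ has the following two properties.
  \begin{description}
  \item[Soundness.] $G\in L(\learner(G))$ for every typed graph $G$.
  \item[Completeness.] Each shape graph $S$ has a \emph{characteristic graph}
    $G_S\in L(S)$ such that $\learner(G_S\uplus G')\equiv S$ whenever
    $G'\in L(S)$.
  \end{description}
\end{definition}
We call these graphs $G_S\uplus G'$ the \emph{extensions} of $G_S$.

Since $\Sigma$ and $\Gamma$ are fixed, the class is finite, and the bare
existence of a learner follows from classical identification by
enumeration~\cite{Gold67,Angluin80}. List one shape graph per language so that
$L(S_i)\subsetneq L(S_j)$ implies $i<j$, and return the first whose language
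contains the input. A characteristic graph for $S_j$ is the disjoint union, over
$i<j$, of one graph from each $L(S_j)\setminus L(S_i)$.

That learner, however, needs the whole containment order of \ShExZero{} built
in, and containment is EXP-hard~\cite{StWi19}. The algorithm of~\cite{GLSW21}
does more: it computes the type definitions directly from the data, and it
returns a canonical representative of the goal language. We therefore make no
use of the argument above, and prove the theorem with these additional
guarantees.

\section{Typed graphs}
\label{sec:typed}
In this section and the next we fix a shape graph $S$.

\paragraph{Typesets and extents.}
Let $\T$ be the set of typesets of the nodes of graphs in $L(S)$. The
\emph{extent} of a type $s$ is $[s]=\{T\in\T\mid s\in T\}$. A profile or a
neighborhood is \emph{over} $\T$ if all the sets in it belong to $\T$.

\begin{proposition}
  \label{prop:realize}
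  \textup{(a)} If $w$ is a neighborhood over $\T$ and
  $\delta_S(w)\neq\emptyset$, then $w$ is the neighborhood of a node of a graph
  in $L(S)$, and $\delta_S(w)\in\T$. \textup{(b)} Every extent is nonempty.
\end{proposition}
\begin{proof}
  (a) Take a fresh node $n$. For each $a$ and each element $T$ of $w_a$, add a
  separate copy of a graph of $L(S)$ that has a node with typeset $T$, and an
  $a$-edge from $n$ to that node. The copies keep their typings, and $n$ gets
  the typeset $\delta_S(w)$.

  (b) Take the graph with node set $\Gamma$ that has an edge $(t,a,s)$ whenever
  $s$ is mandatory in $S(t,a)$. The assignment $t\mapsto\{t\}$ is valid, so
  every node $t$ has type $t$.
\end{proof}

\paragraph{Occurrences.}
Take a typed graph $G$, a context $C=(t,a)$, and a set $X$ of typesets. For each
node of type $t$, count its $a$-edges to nodes whose typeset is in $X$. Let
$\minoccur_G^C(X)$ and $\maxoccur_G^C(X)$ be the least and the greatest of these
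counts, or $0$ if no node has type $t$. Let $\minoccur_S^C(X)$ and
$\maxoccur_S^C(X)$ be the minimum and the supremum of the counts over all nodes
of type $t$ in all graphs of $L(S)$.

\begin{proposition}
  \label{prop:count}
  If $[l_s;u_s]$ denotes the arity of $s$ in $S(C)$, then for every
  $X\subseteq\T$,
  \[
    \minoccur_S^C(X)=\sum_{s\,:\,[s]\subseteq X}l_s,\qquad
    \maxoccur_S^C(X)=\sum_{s\,:\,[s]\cap X\neq\emptyset}u_s.
  \]
\end{proposition}
\begin{proof}
  Let $C=(t,a)$. As extents are nonempty, every fragment is matched by some
  profile over $\T$. So any profile over $\T$ that matches $S(C)$ can be
  completed to a neighborhood $w$ over $\T$ with $t\in\delta_S(w)$. By
  Proposition~\ref{prop:realize}(a), the $a$-profiles of the nodes of type $t$
  in $L(S)$ are then exactly the profiles over $\T$ that match $S(C)$. These are
  obtained by letting each $s$ independently contribute between $l_s$ and $u_s$
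  elements of $[s]$, with repetitions allowed. The type $s$ can avoid $X$ unless
  $[s]\subseteq X$, in which case it puts at least $l_s$ elements there. It can
  put all its elements in $X$ if $[s]$ meets $X$, and none otherwise.
\end{proof}

\section{Equivalence of shape graphs}
\label{sec:equivalence}
We now identify what has to be learned about a fragment. All extents below are
those of $S$.

\begin{definition}
  \label{def:signature}
  For a fragment $\mu$, let $F$ be the set of typesets in $\T$ that contain no
  unbounded type, $A$ the set of mandatory types, and $B$ the set of types $s$
  with $\mu(s)\neq\NONE$ and $[s]\cap F\neq\emptyset$. The \emph{signature} of
  $\mu$ is the triple
  \[
    F,\qquad \bag{[s]\mid s\in A},\qquad \bag{[s]\cap F\mid s\in B}.
  \]
\end{definition}
A type whose extent meets $F$ is not unbounded, so every type in $B$ has maximal
arity $1$.

\begin{proposition}
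  \label{prop:signature}
  Fragments with the same signature are matched by the same profiles over $\T$.
\end{proposition}
\begin{proof}
  A profile over $\T$ matches $\mu$ iff it can be split into
  \begin{enumerate}
    \itemsep0pt
  \item[(i)] one element of $[s]$ for each $s\in A$,
  \item[(ii)] at most one element of $[s]\cap F$ for each $s\in B\setminus A$,
    and
  \item[(iii)] any number of elements of $\T\setminus F$.
  \end{enumerate}
  Indeed, given a match, set aside for each $s\in A$ one element from which $s$
  is picked. The type picked from a remaining element in $F$ belongs to $B$, so
  it is picked only once and is not in $A$. Conversely, given a split, pick $s$
  in (i) and (ii), and an unbounded type in (iii).

  This description depends only on the signature. The bag of sets in (ii) is the
  third component less the nonempty sets $X\cap F$, where $X$ runs through the
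  second component.
\end{proof}

Changing the fragments might create typesets outside $\T$, about which
Proposition~\ref{prop:signature} says nothing. We show that this does not
happen.

\begin{proposition}
  \label{prop:global}
  If $S'(C)$ and $S(C)$ have the same signature in every context $C$, then
  $S'\equiv S$.
\end{proposition}
\begin{proof}
  By Proposition~\ref{prop:signature}, $\delta_S$ and $\delta_{S'}$ agree on
  neighborhoods over $\T$. Let $\tau$ and $\tau'$ be the typings of an arbitrary
  graph w.r.t.\ $S$ and $S'$. We show that $\tau=\tau'$.

  If $\tau(n)\neq\emptyset$, then $\tau$ is nonempty on the successors of $n$,
  and so on all nodes reachable from $n$. These nodes form a graph of $L(S)$.
  Hence $\nb_\tau(n)$ is over $\T$ and $\tau(n)=\delta_{S'}(\nb_\tau(n))$. Thus
  $\tau$ is valid for $S'$, and $\tau\subseteq\tau'$.

  For the converse, let $\tau_i$ be the sequence~\eqref{eq:iteration} for $S$.
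  It suffices to prove, by induction on $i$, that
  \[
    \text{whenever $t\in\tau'(n)$, there is $T\in\T$ with
      $t\in T\subseteq\tau_i(n)$.}
  \]
  For $i=0$ this is Proposition~\ref{prop:realize}(b). For the step, the matches
  witnessing $t\in\delta_{S'}(\nb_{\tau'}(n))$ pick a type $s_e\in\tau'(m)$ for
  each edge $e=(n,a,m)$. Choose $T_e\in\T$ with $s_e\in T_e\subseteq\tau_i(m)$.
  The sets $T_e$ form a neighborhood $w$ over $\T$. The same picks and
  monotonicity give
  \[
    t\in\delta_{S'}(w)=\delta_S(w)\subseteq\tau_{i+1}(n),
  \]
  and $\delta_S(w)\in\T$ by Proposition~\ref{prop:realize}(a).
\end{proof}

\section{Inference of shape graphs}
\label{sec:inference}

\paragraph{Recovering a bag from counts.}
Fix an order on $\Gamma$ to break ties. The procedure $\select$ takes finite
sets $(X_s)_{s\in\Delta}$, where $\Delta\subseteq\Gamma$, a number $f(s)$ for
each $s\in\Delta$, and an initial set $R\subseteq\Delta$. A type
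$s\in\Delta\setminus R$ is \emph{eligible} if
$|\{r\in R\mid X_r\subseteq X_s\}|<f(s)$. While there is an eligible type,
$\select$ adds to $R$ one with the smallest $|X_s|$. It then returns $R$.

\begin{proposition}
  \label{prop:select}
  Let $D\subseteq\Delta$ and $f(s)=|\{r\in D\mid X_r\subseteq X_s\}|$ for all
  $s\in\Delta$. If $\bag{X_s\mid s\in R}$ is initially a subbag of
  $\bag{X_s\mid s\in D}$, then the two bags are equal when $\select$ stops.
\end{proposition}
\begin{proof}
  Assume that the inclusion holds for the current $R$, and call the elements of
  the difference of the two bags \emph{missing}. Then $s\notin R$ is eligible
  iff $X_s$ has a missing subset. Every missing set is $X_r$ for some
  $r\notin R$, and this $r$ is eligible. So the loop goes on exactly as long as
  some set is missing. By minimality, the chosen $X_s$ equals its missing
  subset, and the inclusion is preserved.
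\end{proof}

\paragraph{The algorithm.}
On a typed graph $G$, $\learner$ proceeds as follows. We illustrate it on a
characteristic graph of $S_0$, in the context $(\mathsf{Order},\mathtt{gift})$.
\begin{enumerate}
\item Collect the typesets that occur in $G$, and compute the extents $[s]$
  relative to them.
\item Build a shape graph $S'$ by doing the following in every context $C$.
  \begin{enumerate}
  \item Let $F'$ be the set of collected typesets $T$ with
    $\maxoccur_G^C(\{T\})\le|\Gamma|$, and let
    $\Delta=\{s\mid[s]\cap F'\neq\emptyset\}$. \emph{In the example, $F'$
      contains all three typesets and $\Delta=\Gamma$.}
  \item Let $A'$ be the result of $\select$ on the sets $([s])_{s\in\Gamma}$,
    starting from $\emptyset$, with
    \[
      f(s)=\minoccur_G^C([s]).
    \]
    \emph{In the example, $f=0$ and $A'=\emptyset$.}
  \item Let $B'$ be the result of $\select$ on the sets
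    $([s]\cap F')_{s\in\Delta}$, starting from $A'\cap\Delta$, with
    \[
      f(s)=\maxoccur_G^C(F')-\maxoccur_G^C(F'\setminus[s]).
    \]
    \emph{In the example, $f$ is $1$ on $\mathsf{Box}$ and $0$ elsewhere, so
      $B'=\{\mathsf{Box}\}$.}
  \item In $S'(C)$, a type outside $\Delta$ gets $\PLUS$ if it is in $A'$, and
    $\MANY$ otherwise. A type in $\Delta$ gets $\ONE$ if it is in $A'$, $\MAYBE$
    if it is in $B'\setminus A'$, and $\NONE$ otherwise.
  \end{enumerate}
\item If $G\in L(S')$, return $S'$. Otherwise, try the shape graphs in any order
  and return the first whose language contains $G$.
\end{enumerate}
The search in step~3 serves only to ensure soundness on uninformative inputs.
The algorithm of~\cite{GLSW21} ends instead by relaxing the violated
definitions, and we also cover that option:
\begin{enumerate}
\item[$3'$.] In every context $(t,a)$ where the $a$-profile of some node of type
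  $t$ does not match $S'(t,a)$, change all arities to $\MANY$. Return the
  result.
\end{enumerate}

\begin{theorem}
  \label{thm:main}
  \ShExZero{} is learnable in polynomial time from typed graphs, by $\learner$.
  Moreover:
  \begin{enumerate}
    \itemsep0pt
  \item[\textup{(a)}] On the extensions of the characteristic graph of $S$, the
    running time is uniformly polynomial and the output is canonical, that is,
    it depends only on $L(S)$.
  \item[\textup{(b)}] With step~$3'$ in place of step~3, the output on these
    extensions is unchanged. On every typed graph, the running time is then
    uniformly polynomial and the given typing is valid for the output.
  \end{enumerate}
\end{theorem}
\begin{proof}
  \emph{The characteristic graph.} Take a shape graph $S$ and a context
  $C=(t,a)$, and let $F$, $A$, $B$ be the sets of
  Definition~\ref{def:signature} for $S(C)$. By Proposition~\ref{prop:count},
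  $\maxoccur_S^C(\{T\})$ is at most $|\Gamma|$ for $T\in F$ and infinite for
  $T\in\T\setminus F$. The same proposition shows that, for $X\subseteq F$,
  $\maxoccur_S^C(X)$ is the number of $r\in B$ whose extent meets $X$, and that
  for every $s$,
  \begin{align}
    \minoccur_S^C([s])&=|\{r\in A\mid[r]\subseteq[s]\}|,\label{eq:min}\\
    \maxoccur_S^C(F)-\maxoccur_S^C(F\setminus[s])
    &=|\{r\in B\mid[r]\cap F\subseteq[s]\cap F\}|.\label{eq:max}
  \end{align}
  The three extrema on the left are finite, hence attained. Let $G_S$ be a
  disjoint union of finitely many graphs of $L(S)$ that contains a node of every
  typeset in $\T$ and, for every context $C=(t,a)$,
  \begin{itemize}
    \itemsep0pt
  \item for each $s$, nodes of type $t$ that attain these three extrema, and
  \item for each $T\in\T\setminus F$, a node of type $t$ with more than
    $|\Gamma|$ edges labeled $a$ to nodes with typeset $T$.
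  \end{itemize}

  \emph{Completeness.} Let $G$ be an extension of $G_S$. It contains all these
  nodes and belongs to $L(S)$, so none of its counts goes beyond the extrema
  for $S$. Hence step~1 finds $\T$, step~2(a) finds $F'=F$, and the functions
  $f$ in steps~2(b) and~2(c) are \eqref{eq:min} and~\eqref{eq:max}.
  Proposition~\ref{prop:select} with $D=A$ gives
  \[
    \bag{[s]\mid s\in A'}=\bag{[s]\mid s\in A}.
  \]
  Intersect each of these sets with $F$ and discard the empty results. This
  shows that step~2(c) starts from the bag
  $\bag{[s]\cap F\mid s\in A\cap\Delta}$. As
  $A\cap\Delta\subseteq B\subseteq\Delta$, Proposition~\ref{prop:select} applies
  with $D=B$ and gives
  \[
    \bag{[s]\cap F\mid s\in B'}=\bag{[s]\cap F\mid s\in B}.
  \]
  The unbounded types of $S'(C)$ are those whose extent avoids $F$. They include
  all the unbounded types of $S(C)$, so the union of their extents is exactly
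  $\T\setminus F$. The sets of Definition~\ref{def:signature} for $S'(C)$ are
  therefore $F$, $A'$, $B'$, and $S'(C)$ has the signature of $S(C)$. By
  Proposition~\ref{prop:global}, $S'\equiv S$. In particular $G\in L(S')$, so
  steps~3 and~$3'$ both return $S'$, with no search. Finally, $S'$ was computed
  from $\T$, the sets $F$, and the values \eqref{eq:min} and~\eqref{eq:max}, all
  of which are determined by $L(S)$.

  \emph{Soundness and running time.} A typed graph belongs to some language, so
  step~3 returns a shape graph whose language contains it. After step~$3'$ the
  given typing is valid, because any profile of nonempty sets matches the
  fragment with all arities $\MANY$. Each call of $\select$ makes at most
  $|\Gamma|$ additions, so everything except the search is uniformly polynomial.
  The search makes at most $5^{|\Gamma|^2|\Sigma|}$ membership tests, a constant
  number for fixed $\Sigma$ and $\Gamma$.
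\end{proof}

This completes the proof. The two remarks below concern only the scope of the
statement.

\paragraph{The fixed vocabulary.}
Soundness in Definition~\ref{def:learnable} asks that the output reproduce the
given typing exactly. This is the one place where we used that $\Sigma$ and
$\Gamma$ are fixed, and there the assumption cannot be dropped.

\begin{proposition}
  \label{prop:hard}
  Unless $\mathrm{P}=\mathrm{NP}$, no sound algorithm is uniformly polynomial on
  all typed graphs.
\end{proposition}
\begin{proof}
  Given sets $Y_1,\dots,Y_m$ with union $\{1,\dots,p\}$ and a number $k\le m$,
  it is NP-complete to decide whether at most $k$ of the sets cover the
  union~\cite{Karp72}. Take types $r,t,s_1,\dots,s_m$, labels $a,b_1,\dots,b_p$,
  and the following graph $G$, where $1\le i\le p$.
  \[
    \begin{array}{lll}
      \text{node} & \text{outgoing edges} & \text{types}\\\hline
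      z_0,\dots,z_k & \text{none} & t,s_1,\dots,s_m\\
      v_i & \text{a $b_i$-edge to $z_0$} & \text{all $s_j$ with $i\in Y_j$}\\
      x_i & \text{an $a$-edge to $v_i$} & t\\
      y & \text{$a$-edges to $z_0,\dots,z_k$} & r
    \end{array}
  \]
  Suppose that $J$ indexes a cover and $|J|\le k$. Let $S$ have arity $\MAYBE$
  on $(s_j,b_i,t)$ for $i\in Y_j$ and on $(t,a,s_j)$ for $j\in J$, arity $\PLUS$
  on $(r,a,t)$, and $\NONE$ elsewhere. Going down the table shows that
  $G\in L(S)$.

  Conversely, let $G\in L(S)$ and $J=\{j\mid\arity_S(t,a,s_j)\neq\NONE\}$. Every
  $x_i$ has type $t$, so $J$ indexes a cover. Since $z_0$ has type $t$, nothing
  is mandatory in the definition of $t$. If $|J|>k$, we could pick distinct
  types $s_j$ with $j\in J$ for $z_0,\dots,z_k$, and $y$ would have type $t$.
  Hence $|J|\le k$.

  To solve the instance, it therefore suffices to run the sound algorithm on $G$
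  up to its time bound, and accept iff it outputs some $S$ with $G\in L(S)$.
\end{proof}

\paragraph{Least fixed points.}
Theorem~\ref{thm:main} also holds if \eqref{eq:iteration} starts from
$\tau_0(n)=\emptyset$. Proposition~\ref{prop:realize}(a) is unaffected, but a
type may now have an empty extent. Such a type is never picked from a profile
over $\T$, and is not mandatory in the definition of a type with a nonempty
extent. So we run step~2 on the types with nonempty extents only, and the
arguments about counts and signatures apply to them unchanged. Every other type
$t$ gets arity $\ONE$ on the loops $(t,a,t)$, and the remaining arities are
$\NONE$. On an extension of $G_S$ we again obtain $\delta_{S'}=\delta_S$ over
$\T$, and both maps return $\emptyset$ on neighborhoods that contain
$\emptyset$. By Proposition~\ref{prop:realize}(a), the iterations for $S$ and
$S'$ then stay within $\T\cup\{\emptyset\}$ and coincide in every round. This
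replaces Proposition~\ref{prop:global}.

\section{Related work}
\label{sec:related}
The learnability theorem is due to Groz et al.~\cite{GLSW21}, and we keep
several of their ideas: working context by context, counting occurrences of
typesets, detecting unbounded arities by a threshold, and finding minimal arities
along the inclusion order of types. Their Propositions~4.5 and~4.6 state the
first formula of our Proposition~\ref{prop:count} for extents and the second for
single typesets. What we add is the use of the complements $F\setminus[s]$
in~\eqref{eq:max}. Together with signatures, it removes characterizing typesets,
obfuscated types, the canonization rules, and the proof that these rules yield a
unique normal form. Our canonical representative need not be the one that their
rules define. Proposition~\ref{prop:global} spells out the passage from
fragments to languages, which their argument also needs (their Claim~5.4.1). We
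know of no other published proof of the theorem. A later paper by the same
authors~\cite{GLSW22} studies the limits of inference for shape graphs, and
Gortworst et al.~\cite{GOOT26} study the fitting of recursive SHACL shapes to
examples.

The combinatorial ingredients are classical. Proposition~\ref{prop:select} is a
greedy form of M\"obius inversion. On the subsets of $F$, $\maxoccur_S^C$ is a
coverage function, and Chakrabarty and Huang~\cite{ChHu12} reconstruct such
functions by taking differences of values on complements and treating small sets
first. The same inversion underlies the unique decomposition of a Minkowski sum
of simplices~\cite{ABD10}. The map $\delta_S$ is the analogue of the subset
construction for tree automata, and validation by refinement and flows comes
from~\cite{SBLHPS15}. Reducing set cover to the search for a consistent
hypothesis, as in Proposition~\ref{prop:hard}, is a standard technique in
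learning theory; see, e.g.,~\cite{Haussler88}.

\section{Conclusions and future work}
\label{sec:conclusions}
We have shown that two counting formulas and one greedy loop suffice to learn
shape graphs from typed graphs, in canonical form. The argument uses the fact
that every finite bound of an arity is $0$ or $1$. It would be interesting to
know how far it extends to arbitrary intervals and to definitions with
disjunction.

\end{document}
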